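# The Differential Equation Was Right: Exact Minimum Energy-Per-Bit for Rank-1 Linear Relaying, and a Strict Gain from Rank 2 Whenever Linear Relaying Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosut, Effros and Langberg used a differential equation to bound the minimum energy-per-bit of rank-1 linear codes on the Gaussian relay channel. They suspected that the bound is optimal, or nearly so, within that class. We prove that it is exactly optimal for all positive source–relay and relay–receiver gains $a$ and $b$, with the direct gain normalized to 1. We then compare it with codes of higher rank. If $ab\le1$, no linear code improves on direct transmission. If $ab>1$, rank-1 codes improve on direct transmission, and rank-2 codes achieve an energy-per-bit strictly below the differential-equation bound.

## I. Introduction

A battery-powered radio is often limited more by energy than by bandwidth. The relevant figure of merit is then the least energy needed to deliver one bit reliably, which Shannon determined for the point-to-point Gaussian channel [1]. Once a relay is added, only bounds are available in general [2], [3].

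Devices that are short of energy are usually short of computation too, so it is natural to restrict the relay to linear operations. El Gamal, Mohseni and Zahedi [3] showed that such a relay can outperform block-Markov coding. Finding the best linear code, however, is a non-convex problem of unbounded dimension.

Kosut, Effros and Langberg [4] studied the case where the transmitted covariance has rank 1. They passed from necessary optimality conditions to a differential equation, whose solutions gave an achievable energy-per-bit. Their argument does not show that other rank-1 codes cannot do better, or whether the restriction to rank 1 costs anything.

This work answers both questions. The bound of [4] is the exact rank-1 optimum. Moreover, on every channel where a linear relay saves any energy, rank-2 codes are strictly better than that optimum. Section II describes the model and Section III states the result. Section IV removes the relay matrix from the optimization, Section V proves the rank-1 converse, and Section VI constructs the rank-2 codes. The supporting lemmas are proved in the appendices.

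## II. Problem Description

*Notation:* The logarithms $\log$ and $\ln$ have bases 2 and $e$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. A dot denotes $d/dt$, and a prime denotes $d/dx$.

At time $i$ the transmitter sends $X_i$ and the relay sends $X_{ri}$. The relay and the receiver observe
$$Y_{ri}=aX_i+Z_{ri},\qquad Y_i=X_i+bX_{ri}+Z_i .$$
Here $a,b>0$, all noise variables are independent $\mathcal N(0,1)$, and $X_{ri}$ may depend only on $Y_r^{i-1}$. We write $\mathcal E^*$ for the infimum of the total energy per bit, transmitter plus relay, at which the error probability can be made to vanish.

A *linear code of rank at most $m$* consists of a length $k$, a matrix $S\in\mathbb R^{k\times m}$ and a strictly lower-triangular $D\in\mathbb R^{k\times k}$. The signals are $X^k=S\Theta$, with $\Theta\sim\mathcal N(0,I_m)$, and $X_r^k=DY_r^k$. The energy, and twice the mutual information in nats, are
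$$Q=\|S\|^2+a^2\|DS\|^2+\|D\|^2,$$
$$\mathcal I=\ln\det\!\big(I+S^\top(I+abD)^\top(I+b^2DD^\top)^{-1}(I+abD)S\big).$$
With an outer code, the energy-per-bit $(2\ln2)\,Q/\mathcal I$ is achievable [3], [4, Sec. II]. Define
$$\lambda_m=\sup_{k,\;S\ne0,\;D}\frac{\mathcal I}{Q},\qquad \mathcal E^*_{m\mathrm{LR}}=\frac{2\ln2}{\lambda_m},\qquad \mathcal E^*_{\mathrm{LR}}=\inf_m\mathcal E^*_{m\mathrm{LR}}.$$
Then
$$\mathcal E^*\le\mathcal E^*_{\mathrm{LR}}\le\mathcal E^*_{2\mathrm{LR}}\le\mathcal E^*_{1\mathrm{LR}}\le2\ln2,$$
where the last value comes from direct transmission ($D=0$, $S\to0$). Since $Y^k$ is a function of $(X^k+Z^k,Y_r^k)$, data processing gives
$$\mathcal I\le\ln\det\big(I+(1+a^2)S^\top S\big).\tag{1}$$
In particular, $\lambda_m\le1+a^2$.

### A. Prior Bounds

In [3], the cut-set bound and the block-Markov scheme of [2] were shown to give
$$\frac{1+a^2+b^2}{(1+a^2)(1+b^2)}\le\frac{\mathcal E^*}{2\ln2}\le\min\Big\{1,\frac{a^2+b^2}{a^2(1+b^2)}\Big\}.\tag{2}$$
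Full-duplex Gaussian compress-forward with time sharing [3], [5] gives
$$\frac{\mathcal E^*}{2\ln2}\le\inf_{P_1,P_2>0}\frac{P_1+P_2}{\ln\Big(1+P_1+\frac{a^2b^2P_1P_2}{1+(1+a^2)P_1+b^2P_2}\Big)}.\tag{3}$$

The linear scheme of [3] has length 2 and rank 1. Time-invariant relay filters were studied in [6], and optimality conditions for linear codes of a fixed length in [7]. The closest work is [4], whose bound is restated in the next section.

## III. Main Result

The bound of [4] is defined through the following fact.

**Lemma 1** ([4, Lemma 1]). *Let $A_f,B_f>0$ satisfy $A_f/B_f\le a^2$, and put*
$$\phi=A_fB_f+\frac1{A_f}-\frac1{B_f},\qquad f(w)=\frac{\phi w-1+\sqrt{(\phi w-1)^2+4w^3}}{2w^2}.$$
*Exactly one pair $A_0\ge A_f$, $\psi>0$ satisfies*
$$\int_{A_f}^{A_0}\frac{f(w)\,dw}{1+wf(w)^2}=\frac{A_0}{a\psi}-\frac1{B_f},\qquad\int_{A_f}^{A_0}\frac{f(w)^2\,dw}{1+wf(w)^2}=\ln\frac{A_0^3B_f}{a^4\psi^2}.\tag{4}$$

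With $B_0=f(A_0)$, set
$$Q_1=-\frac1{a^2}+\frac{A_0^3B_f}{a^6\psi^2},\qquad Q_2=-\frac1{b^2}+\frac{A_0^3}{a^5b^2\psi^3}+\frac{A_0^2(A_fB_f^2-1)}{a^4b^2\psi^2B_f},$$
$$\Gamma=\frac{A_0}{a^2}\Big(\frac1{B_f}+A_0B_0-A_fB_f\Big),\qquad\mathcal E(A_f,B_f)=\frac{Q_1+Q_2}{\frac12\log\Gamma}.$$
The last ratio is $0/0$ when $A_f/B_f=a^2$, so we omit that boundary and write
$$\mathcal E_{\mathrm{DE}}=\inf_{A_f,B_f>0:\ A_f/B_f<a^2}\mathcal E(A_f,B_f).$$
Theorem 1 of [4] states that $\mathcal E^*_{1\mathrm{LR}}\le\mathcal E_{\mathrm{DE}}$ for all $a,b>0$.

**Theorem 1.** *Let $a,b>0$.*

1. *The rank-1 optimum is $\mathcal E^*_{1\mathrm{LR}}=\mathcal E_{\mathrm{DE}}$.*
2. *If $ab\le1$, then $\mathcal E^*_{\mathrm{LR}}=\mathcal E_{\mathrm{DE}}=2\ln2$.*
3. *If $ab>1$, then the infimum defining $\mathcal E_{\mathrm{DE}}$ is attained, and*
$$\mathcal E^*\le\mathcal E^*_{2\mathrm{LR}}<\mathcal E_{\mathrm{DE}}<2\ln2.$$

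Part 3 lowers the upper bound on $\mathcal E^*$ wherever $\mathcal E_{\mathrm{DE}}$ is below both (2) and (3). This includes every channel with $a\le1$ and $1<ab\le2$. For these channels the right side of (2) equals 1, and the logarithm in (3) is at most
$$\ln(1+P_1)+\frac{a^2b^2P_1P_2}{(1+P_1)^2}\le P_1+P_2.$$
On other channels, nonlinear schemes can remain better. We do not estimate the size of the rank-2 gain, and we do not claim that rank 2 is optimal among linear codes.

The threshold $ab=1$ comes from the next lemma, proved in Appendix A.

**Lemma 2.** *If $ab\le1$, then $\lambda_m=1$ for every $m$. If $ab>1$, then $\lambda_1>1$.*

## IV. Eliminating the Relay Matrix

Fix $\lambda>0$. We want to decide whether some code has $\mathcal I-\lambda Q>0$. Put
$$\alpha=\frac{\lambda}{a^2},\qquad\beta=\frac{\lambda}{b^2},\qquad\delta=\frac{\sqrt\lambda}{ab}.$$

We combine two standard tools. The weighted mean-square-error formula [8] expresses $\mathcal I$ as a maximum over linear receivers. For a fixed receiver, the relay faces a linear-quadratic-Gaussian control problem [9], which can be solved globally. This gives the following lemma, proved in Appendix B.

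**Lemma 3.** *Fix $S\in\mathbb R^{k\times m}$ with rows $s_i^\top$, and let $u_i=as_i$. For $C\in\mathbb R^{m\times m}$ and $v_1,\dots,v_k\in\mathbb R^m$, define*
$$U_i=I+\sum_{j\le i}u_ju_j^\top,\qquad V_i=I+\sum_{j>i}v_jv_j^\top,$$
$$\begin{aligned}\Phi_k={}&2\ln\Big|\det\Big(C+\delta\sum_iv_iu_i^\top\Big)\Big|+m-\sum_i\big(\alpha\|u_i\|^2+\beta\|v_i\|^2\big)\\&-\operatorname{tr}(CU_k^{-1}C^\top)+\sum_i\operatorname{tr}\big(V_i^{-1}C(U_i^{-1}-U_{i-1}^{-1})C^\top\big).\end{aligned}\tag{5}$$
*Then $\sup_D(\mathcal I-\lambda Q)=\sup_{C,v_1,\dots,v_k}\Phi_k$.*

To treat all lengths together, we pass to continuous time. An *$m$-profile* consists of a matrix $C\in\mathbb R^{m\times m}$ and square-integrable functions $u,v:[t_0,t_1]\to\mathbb R^{m\times\ell}$. The bounded interval and the number of columns $\ell$ are arbitrary. Define
$$U(t)=I+\int_{t_0}^tuu^\top,\qquad V(t)=I+\int_t^{t_1}vv^\top,$$
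$$\begin{aligned}\Phi={}&2\ln\Big|\det\Big(C+\delta\int vu^\top\Big)\Big|+m-\int\big(\alpha\|u\|^2+\beta\|v\|^2\big)\\&-\operatorname{tr}\big(CU(t_1)^{-1}C^\top\big)+\int\operatorname{tr}\Big(V^{-1}C\,\frac{dU^{-1}}{dt}\,C^\top\Big).\end{aligned}\tag{6}$$
The next lemma, proved in Appendix C, shows that the continuous problem is equivalent to the original one.

**Lemma 4.** *(a) The profile with $u(t)=u_i$ and $v(t)=v_i$ on $(i-1,i]$ satisfies $\Phi\ge\Phi_k$.*

*(b) We have $\lambda_m>\lambda$ if and only if some $m$-profile has $\Phi>0$.*

## V. From a Maximizer to the Differential Equation

Consider a 1-profile on $[1,\xi]$ with $C=c$, $u=1$ and $v=\tau(x)$. Then $U(x)=x$, and $V(x)$ equals $y(x)=1+\int_x^\xi\tau^2$. Write $y_0=y(1)$ and
$$L=\int_1^\xi\tau\,dx,\qquad M=\frac1\xi+\int_1^\xi\frac{dx}{x^2y}.\tag{7}$$
The functional (6) reduces to
$$\Psi=2\ln|c+\delta L|+1-\alpha(\xi-1)-\beta(y_0-1)-c^2M.\tag{8}$$

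A *trajectory* consists of constants $\xi>1$, $\kappa>0$ and positive smooth functions $y,\tau$ on $[1,\xi]$ satisfying
$$y'=-\tau^2,\qquad\Big(\frac\kappa\tau\Big)'=-\frac1{x^2y^2},\qquad y(\xi)=1,\tag{9}$$
$$M^2=a^2\kappa\tau_0,\qquad\text{where }\tau_0=\tau(1).\tag{10}$$
On a trajectory, $\tau'=\tau^2/(\kappa x^2y^2)>0$.

Necessary conditions yield a converse once a maximizer is known to exist. The following lemma, proved in Appendix D, supplies that maximizer.

**Lemma 5.** *Let $ab>1$ and $\lambda=\lambda_1$. There are a trajectory and a number $c>0$ such that $\Psi=0$ and, with $g=c+\delta L$,*
$$gcM=1,\qquad\kappa=\frac{\delta}{gc^2},\qquad\tau_0=\frac{\delta}{g\beta}.\tag{11}$$

The next lemma, proved in Appendix E, translates a trajectory into the parameters of [4].

**Lemma 6.** *For every trajectory there are $A_f,B_f>0$ with $A_f/B_f<a^2$ for which*
$$Q_1=\frac{\xi-1}{a^2},\qquad Q_2=\frac{y_0-1-\tau_0L}{b^2},\qquad\Gamma=\frac{M+\kappa L}{M^2}.\tag{12}$$
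*In addition, the quantity*
$$h=x\tau+\frac y\tau-\frac1{\kappa xy}\tag{13}$$
*is constant on $[1,\xi]$.*

Note that (9) and (12) give $b^2Q_2=\int_1^\xi\tau(\tau-\tau_0)\,dx\ge0$.

We can now prove part 1 of Theorem 1. By [4], it suffices to show $\mathcal E_{\mathrm{DE}}\le\mathcal E^*_{1\mathrm{LR}}$.

Suppose first that $ab>1$, and take the trajectory of Lemma 5. From (11) and (12),
$$\Gamma=g^2c^2\cdot\frac{c+\delta L}{gc^2}=g^2,\qquad1-c^2M=\frac{\delta L}g=\beta\tau_0L.$$
The equation $\Psi=0$ therefore reads $\ln\Gamma=\lambda_1(Q_1+Q_2)$. Hence
$$\mathcal E(A_f,B_f)=\frac{2\ln2}{\lambda_1}=\mathcal E^*_{1\mathrm{LR}}.$$
This proves the converse and shows that the infimum is attained.

Now suppose that $ab\le1$, so that $\mathcal E^*_{1\mathrm{LR}}=2\ln2$ by Lemma 2. Take $\kappa=1$ and $\xi=1+\epsilon$, and solve (9) backward from a terminal value $\tau(\xi)\in[1/(2a^2),2/a^2]$. For small $\epsilon$ the solution exists and is positive. Uniformly in the terminal value,
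$$y=1+O(\epsilon),\qquad\tau=\tau(\xi)+O(\epsilon),\qquad M=1+O(\epsilon^2).$$
By the intermediate value theorem, some terminal value satisfies (10). For this trajectory, (12) gives
$$Q_1=\epsilon/a^2,\qquad Q_2=O(\epsilon^2),\qquad\Gamma=1+\epsilon/a^2+O(\epsilon^2).$$
Letting $\epsilon\to0$ shows $\mathcal E_{\mathrm{DE}}\le2\ln2$.

Part 1 is proved. With Lemma 2, it gives part 2 and the last inequality of part 3.

## VI. From Rank 1 to Rank 2

It remains to prove $\lambda_2>\lambda_1$ when $ab>1$. Set $\lambda=\lambda_1$ and fix the trajectory of Lemma 5. Two parallel copies of it form the 2-profile
$$C=cI,\qquad u=I,\qquad v=\tau(x)I,\qquad x\in[1,\xi],\tag{14}$$
which has $\Phi=2\Psi=0$. By Lemma 4(b), any strict increase of $\Phi$ is enough.

On a short interval of length $\epsilon$, we will send a rotating combination of the two streams. This adds an antisymmetric term of order $\epsilon^2$ to $\int vu^\top$, and so raises the determinant in (6) by order $\epsilon^4$. The mechanism is the area term generated by a loop in nonholonomic control [10]. The main work is to show that all other effects sum to $O(\epsilon^5)$.

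The function $y-x\tau^2$ is strictly decreasing, so we can fix $x_*\in(1,\xi)$ where it is nonzero. A star subscript denotes evaluation at $x_*$. The following lemma, proved in Appendix F, constructs a matrix form of Hilbert's invariant integral [11].

**Lemma 7.** *On a neighborhood of $(x_*I,y_*I)$ in the pairs of symmetric $2\times2$ matrices, there are a smooth real function $H(U,V)$ and a smooth symmetric positive definite matrix function $T(U,V)$ with the following properties.*

*(a) Along any piece of a 2-profile that stays in the neighborhood,*
$$2\kappa\operatorname{tr}(vu^\top)+\operatorname{tr}\Big(V^{-1}\frac{dU^{-1}}{dt}\Big)=\frac{d}{dt}H(U,V)-\kappa\big\|T^{-1/2}(v-Tu)\big\|^2.\tag{15}$$

*(b) $T(xI,y(x)I)=\tau(x)I$ for $x$ near $x_*$.*

*(c) Uniformly for symmetric $W$ in any bounded set,*
$$T(x_*I+\epsilon W,\ y_*I-\epsilon\tau_*^2W)=\tau_*I+\epsilon\tau_*'W+O(\epsilon^2).$$

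Remove the piece $x\in[x_*,x_*+\epsilon]$ from (14). In its place insert a piece of unit length, parametrized by $t\in[0,1]$. Its second columns are zero, and its first columns are
$$u(t)=\sqrt{2\epsilon}\begin{pmatrix}\cos\pi t\\ \sin\pi t\end{pmatrix},\qquad v(t)=R\big(\tau_*I+\epsilon\tau_*'W(t)\big)u(t).\tag{16}$$
Here $W(t)=\epsilon^{-1}\int_0^tuu^\top$ does not depend on $\epsilon$, and $R$ is a matrix that does not depend on $t$. Let $\Delta$ be the resulting change in $\int vu^\top$. The next lemma is proved in Appendix G.

**Lemma 8.** *For all small $\epsilon>0$, one can choose $R$ so that the new and old pieces have the same $\int uu^\top$ and the same $\int vv^\top$. Both pieces then stay in the neighborhood of Lemma 7, and*
$$\int_0^1\big\|T^{-1/2}(v-Tu)\big\|^2dt=O(\epsilon^5),\qquad\Delta=\frac{\epsilon^2\tau_*'}{2\pi}\begin{pmatrix}0&1\\-1&0\end{pmatrix}+O(\epsilon^3).\tag{17}$$

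With this choice, $U$ and $V$ are unchanged outside the piece and at its ends. So only the first and last terms of (6) change.

Integrate (15) over the new and old pieces. The contributions of $H$ agree, and the squared term vanishes on the old piece by Lemma 7(b). Thus the last term of (6) changes by
$$-2c^2\kappa\operatorname{tr}\Delta+O(\epsilon^5).$$
Since $c^2\kappa=\delta/g$, the new profile has
$$\Phi=2\ln\det\Big(I+\frac\delta g\Delta\Big)-\frac{2\delta}g\operatorname{tr}\Delta+O(\epsilon^5).$$
For $2\times2$ matrices,
$$\det\Big(I+\frac\delta g\Delta\Big)=1+\frac\delta g\operatorname{tr}\Delta+\frac{\delta^2}{g^2}\det\Delta.$$
By (17), $\operatorname{tr}\Delta=O(\epsilon^3)$ and $\det\Delta=\epsilon^4(\tau_*')^2/(4\pi^2)+O(\epsilon^5)$. When the logarithm is expanded, the trace terms cancel and we obtain
$$\Phi=\frac{\delta^2(\tau_*')^2}{2\pi^2g^2}\,\epsilon^4+O(\epsilon^5).$$
Because $\tau_*'>0$, this is positive for small $\epsilon$. Lemma 4(b) gives $\lambda_2>\lambda_1$, which completes the proof of Theorem 1. ∎

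## References

[1] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, vol. 37, no. 1, pp. 10–21, 1949.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 5, pp. 572–584, 1979.

[3] A. El Gamal, M. Mohseni, and S. Zahedi, "Bounds on capacity and minimum energy-per-bit for AWGN relay channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, pp. 1545–1561, 2006.

[4] O. Kosut, M. Effros, and M. Langberg, "Nobody expects a differential equation: Minimum energy-per-bit for the Gaussian relay channel with rank-1 linear relaying," arXiv:2401.15495, 2024.

[5] L. Zhang, J. Jiang, and S. Cui, "Compress-and-forward performance in low-SNR relay channels," arXiv:1003.0735, 2010.

[6] C. Kim, Y. Sung, and Y. H. Lee, "A joint time-invariant filtering approach to the linear Gaussian relay problem," *IEEE Trans. Signal Process.*, vol. 60, no. 8, pp. 4360–4375, 2012.

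[7] R. H. Gohary and H. Yanikomeroglu, "Joint optimization of the transmit covariance and relay precoder in general Gaussian amplify-and-forward relay channels," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, pp. 5331–5351, 2013.

[8] S. Christensen, E. de Carvalho, R. Agarwal, and J. M. Cioffi, "Weighted sum-rate maximization using weighted MMSE for MIMO-BC beamforming design," in *Proc. IEEE Int. Conf. Commun.*, 2009.

[9] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[10] R. W. Brockett, "Control theory and singular Riemannian geometry," in *New Directions in Applied Mathematics*. Springer, 1982.

[11] I. M. Gelfand and S. V. Fomin, *Calculus of Variations*. Prentice-Hall, 1963.

## Appendix A: Proof of Lemma 2

Let $\sigma_1,\dots,\sigma_k$ be the squared singular values of $I+abD$. Since $D$ is strictly triangular,
$$\prod_i\sigma_i=1,\qquad\sum_i\sigma_i=k+a^2b^2\|D\|^2.$$
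Replacing $(I+b^2DD^\top)^{-1}$ by $I$ can only increase $\mathcal I$. Water-filling over $SS^\top$ then gives
$$\mathcal I-\|S\|^2\le\sum_i\max_{p\ge0}\big[\ln(1+\sigma_ip)-p\big]=\sum_{i:\sigma_i>1}\Big(\ln\sigma_i-1+\frac1{\sigma_i}\Big).$$
We have $2\ln\sigma\le\sigma-1/\sigma$ for $\sigma\ge1$, and $\sigma-1-\ln\sigma\ge0$ for all $\sigma>0$. Therefore
$$\mathcal I-\|S\|^2\le\sum_{i=1}^k(\sigma_i-1-\ln\sigma_i)=a^2b^2\|D\|^2.$$
If $ab\le1$, it follows that $\mathcal I\le Q$. Direct transmission gives $\lambda_m\ge1$, so $\lambda_m=1$.

Now let $ab>1$. Let $e=k^{-1/2}(1,\dots,1)^\top$, and let $N$ be the strictly lower-triangular part of $ee^\top$. Then $e^\top Ne=\|N\|^2=\theta$, where $\theta=(k-1)/(2k)$. Fix $k$ large enough that $a^2b^2\theta>1/2$. The code $S=\sqrt\epsilon\,e$, $D=\epsilon abN$ has
$$\mathcal I=\epsilon+\epsilon^2\big(2a^2b^2\theta-\tfrac12\big)+O(\epsilon^3),\qquad Q=\epsilon+\epsilon^2a^2b^2\theta+O(\epsilon^3).$$
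So $\mathcal I>Q$ for small $\epsilon$. ∎

## Appendix B: Proof of Lemma 3

Let $P=\operatorname{Cov}(\Theta\mid Y^k)$, so that $\mathcal I=-\ln\det P$. For $G\in\mathbb R^{m\times m}$, the minimum of $\mathbb E\|G\Theta-\sum_iz_iY_i\|^2$ over $z_i\in\mathbb R^m$ is $\operatorname{tr}(GPG^\top)$. Also,
$$\ln\det(GPG^\top)\le\operatorname{tr}(GPG^\top)-m,$$
with equality at $G=P^{-1/2}$. Hence
$$\mathcal I=\max_{G,z_1,\dots,z_k}\Big[2\ln|\det G|+m-\mathbb E\Big\|G\Theta-\sum_iz_iY_i\Big\|^2\Big].\tag{18}$$

Suprema commute, so we may fix $G$ and the $z_i$ and optimize $D$ first. Make the bijective change of variables
$$v_i=\frac{bz_i}{\sqrt\lambda},\qquad C=G-\sum_iz_is_i^\top=G-\delta\sum_iv_iu_i^\top.$$

The relay's estimate $\hat\Theta_i=\mathbb E[\Theta\mid Y_r^i]$ has error covariance $U_i^{-1}$. Its increment $\hat\Theta_i-\hat\Theta_{i-1}$ is centered, is independent of $Y_r^{i-1}$, and has covariance $U_{i-1}^{-1}-U_i^{-1}$. Put
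$$e_i=C\hat\Theta_i-\sqrt\lambda\sum_{j\le i}v_jX_{rj},\qquad e_0=0.$$
The error in (18) is the sum of the uncorrelated vectors $C(\Theta-\hat\Theta_k)$, $e_k$ and $-\sum_iz_iZ_i$. Its mean square is therefore
$$\operatorname{tr}(CU_k^{-1}C^\top)+\mathbb E\|e_k\|^2+\beta\sum_i\|v_i\|^2.\tag{19}$$

Since $V_{i-1}=V_i+v_iv_i^\top$, the Sherman–Morrison formula gives, for every $e\in\mathbb R^m$,
$$\min_{w\in\mathbb R}\big[(e-wv_i)^\top V_i^{-1}(e-wv_i)+w^2\big]=e^\top V_{i-1}^{-1}e.$$
The minimizer is linear in $e$. Apply this with $e=e_{i-1}$ and $w=\sqrt\lambda X_{ri}$, both of which are functions of $Y_r^{i-1}$. We get
$$\mathbb E[e_i^\top V_i^{-1}e_i]+\lambda\mathbb EX_{ri}^2\ge\mathbb E[e_{i-1}^\top V_{i-1}^{-1}e_{i-1}]+\operatorname{tr}\big(V_i^{-1}C(U_{i-1}^{-1}-U_i^{-1})C^\top\big).$$
Choosing the minimizer at each step gives equality for every $i$, and this choice is a strictly causal linear relay. Sum over $i$ and use $V_k=I$:
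$$\min_D\Big[\mathbb E\|e_k\|^2+\lambda\sum_i\mathbb EX_{ri}^2\Big]=\sum_i\operatorname{tr}\big(V_i^{-1}C(U_{i-1}^{-1}-U_i^{-1})C^\top\big).\tag{20}$$
Finally, $\lambda Q=\alpha\sum_i\|u_i\|^2+\lambda\sum_i\mathbb EX_{ri}^2$. Combining this with (18)–(20) gives (5). ∎

## Appendix C: Proof of Lemma 4

(a) Only the last terms of (5) and (6) differ. On $(i-1,i]$ we have $V(t)^{-1}\preceq V_i^{-1}$ and $dU^{-1}/dt\preceq0$. So the integral over this interval is at least the $i$th summand in (5).

(b) If $\lambda_m>\lambda$, some code has $\mathcal I-\lambda Q>0$. Lemma 3 and part (a) then give a profile with $\Phi>0$.

Conversely, suppose a profile has $\Phi>0$. Convergence of $(u,v)$ in $L^2$ implies uniform convergence of $U,V\succeq I$, and $L^1$ convergence of $dU^{-1}/dt=-U^{-1}uu^\top U^{-1}$. Thus $\Phi$ is continuous at this profile, and we may assume that $u$ and $v$ are step functions.

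Refine their common partition. Replace each cell, of length $\eta$ say, by $\ell$ channel uses whose vectors $u_i,v_i$ are the columns of $\sqrt\eta\,u$ and $\sqrt\eta\,v$. Then $U_i,V_i$ agree with $U,V$ at cell boundaries, and all terms of (5) and (6) except the last agree.

Within a cell, $V_i^{-1}$ and $V(t)^{-1}$ are within $O(\eta)$ of their common value at the left boundary. The increments of $U_i^{-1}$ and of $U(t)^{-1}$ over the cell have the same sum and total size $O(\eta)$. So the last terms differ by $O(\eta^2)$ per cell.

For a fine enough partition, $\Phi_k>0$. Lemma 3 then gives a code of rank at most $m$ with $\mathcal I>\lambda Q$. ∎

## Appendix D: Proof of Lemma 5

Along a maximizing sequence, $\tau^2$ might concentrate or oscillate. We first enlarge the problem to allow this, and then show that it does not happen at a maximizer.

*Relaxation.* For $c\in\mathbb R$, $\xi>1$, $\tau\in L^2[1,\xi]$ and a finite measure $\mu\ge0$ on $[1,\xi]$, define $\Psi$ by (7) and (8) with
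$$y(x)=1+\int_x^\xi\tau^2+\mu([x,\xi]).$$
We claim that $\Psi\le0$ always. If $\mu=w^2dx$, then $\Psi$ is the value of the 1-profile $C=c$, $u=(1,0)$, $v=(\tau,w)$. Since $\lambda=\lambda_1$, Lemma 4(b) gives $\Psi\le0$. A general $\mu$ is a weak limit of such measures with the same mass. The corresponding functions $y$ converge almost everywhere, so the claim follows by bounded convergence.

*Existence of a maximizer.* Choose rank-1 codes with $\mathcal I^{(n)}/Q^{(n)}\to\lambda$. By continuity, we may assume that no entry of $S^{(n)}$ is zero. Every rank-1 code satisfies
$$\mathcal I\le\ln\big(1+(1+a^2)\|S\|^2\big),\qquad\mathcal I\le\|(I+abD)S\|^2\le Q\big(1+ab\sqrt Q\big)^2,$$
where the first inequality is (1). The first shows that $Q^{(n)}$ is bounded. Since $\lambda>1$ by Lemma 2, the second shows that $Q^{(n)}$ is bounded away from 0. The first then shows that $\|S^{(n)}\|$ is bounded away from 0. Also, $\mathcal I^{(n)}-\lambda Q^{(n)}\to0$.

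Lemmas 3 and 4 now give scalar step profiles with $\Phi\to0$ and $u$ nowhere zero. Replacing $C,u,v$ by their absolute values does not decrease $\Phi$. The substitution $x=U(t)$, $\tau=v/u$ turns $\Phi$ into $\Psi$. We obtain $c_n\ge0$, $\tau_n\ge0$ and $\xi_n=1+a^2\|S^{(n)}\|^2$ such that, with $\mu=0$, we have $\Psi\to0$.

The $\xi_n$ lie in a compact subset of $(1,\infty)$. For these points,
$$L\le\sqrt{\xi-1}\,\|\tau\|_{L^2},\qquad y_0-1=\|\tau\|_{L^2}^2,\qquad M\ge1/\xi.$$
So (8) forces $c_n$ and $\|\tau_n\|_{L^2}$ to be bounded.

Extend the $\tau_n$ by zero to a common compact interval. Along a subsequence, $c_n\to c\ge0$, $\xi_n\to\xi>1$, and $\tau_n\to\tau\ge0$ weakly in $L^2$. We may also assume that $\tau_n^2dx$ converges weakly to a measure $\bar\mu$, which is supported on $[1,\xi]$.

For continuous $\varphi\ge0$ we have $\int\varphi\tau^2\le\liminf\int\varphi\tau_n^2$. Hence $\mu=\bar\mu-\tau^2dx$ is nonnegative. The quantities $L$ and $y_0$ converge to their values at $(c,\xi,\tau,\mu)$. So does $M$, because $y$ converges almost everywhere. Thus $\Psi(c,\xi,\tau,\mu)=0$, and this point is a global maximizer. In particular, $g=c+\delta L>0$.

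*Optimality conditions.* Differentiating (8) in $c$ gives $gcM=1$, so $c>0$. Define
$$p(x)=\beta-c^2\int_1^x\frac{dw}{w^2y(w)^2}.$$
This function is strictly decreasing and $c^2$-Lipschitz. By Fubini's theorem, the derivative of $\Psi$ with respect to $\tau$ in a direction $\eta\in L^2$ is $2\int(\delta/g-p\tau)\eta$. Therefore
$$p\tau=\delta/g\quad\text{almost everywhere}.\tag{21}$$
Since $\tau\ge0$, it follows that $p>0$ on $[1,\xi)$. If $p(\xi)=0$, then $p(x)\le c^2(\xi-x)$, and (21) contradicts $\tau\in L^2$. So $p>0$ on all of $[1,\xi]$.

Next replace $\mu$ by $s\mu$ and differentiate at $s=1$. This gives $\int p\,d\mu=0$, so $\mu=0$.

Consequently $\tau=\delta/(gp)$ is continuous and positive, and $y'=-\tau^2$. Put $\kappa=\delta/(gc^2)$. Then $\kappa/\tau=p/c^2$, which gives (9) and hence smoothness. At $x=1$ we get $\tau_0=\delta/(g\beta)$. Finally, $a^2\delta^2=\beta$, so $a^2\kappa\tau_0=1/(gc)^2=M^2$. This is (10). ∎

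## Appendix E: Proof of Lemma 6

Let $\nu=\kappa^{1/3}$ and $\tau_f=\tau(\xi)$, and define
$$A=\frac1{\nu x\tau},\qquad B=\nu^2xy.$$
From (9),
$$xA'=-A-\frac1{B^2},\qquad xB'=B-\frac1{A^2}.$$
This is the two-dimensional system of [4]. As observed there, $AB+1/A-1/B$ is constant, because its derivative is $(B-A^{-2})A'+(A+B^{-2})B'=0$. This expression equals $\nu h$, so (13) is constant.

Set $A_f=A(\xi)$ and $B_f=B(\xi)=\nu^2\xi$. Since $M>1/\xi$ and $\tau_f>\tau_0$,
$$\frac{A_f}{B_f}=\frac1{\kappa\xi^2\tau_f}<\frac{M^2}{\kappa\tau_0}=a^2.$$
The conservation law says that $A^2B^2+(1-\phi A)B-A=0$. Its only positive root is $B=f(A)$.

Put $A_0=A(1)=1/(\nu\tau_0)$ and $\psi=\nu^2A_0/(aM)$. By (10),
$$\frac{A_0}{a\psi}=\frac M{\nu^2},\qquad\frac{A_0^3B_f}{a^4\psi^2}=\frac{\xi M^2}{a^2\kappa\tau_0}=\xi.\tag{22}$$
The function $A$ is strictly decreasing, and $dx/x=-B^2\,dA/(1+AB^2)$. So the two integrals in (4) equal
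$$\int_1^\xi\frac{dx}{xB}=\frac M{\nu^2}-\frac1{B_f}\qquad\text{and}\qquad\int_1^\xi\frac{dx}x=\ln\xi.$$
By (22), $(A_0,\psi)$ is the unique pair of Lemma 1, and $Q_1=(\xi-1)/a^2$.

Integrating $(y/\tau)'=-\tau-1/(\kappa x^2y)$ gives
$$\kappa\Big(\frac{y_0}{\tau_0}-\frac1{\tau_f}\Big)=\kappa L+M-\frac1\xi.\tag{23}$$
Using $AB=\nu y/\tau$ together with (10), (22) and (23), we find
$$\Gamma=\frac1{a^2\kappa\tau_0}\Big[\frac1\xi+\kappa\Big(\frac{y_0}{\tau_0}-\frac1{\tau_f}\Big)\Big]=\frac{M+\kappa L}{M^2},$$
$$b^2Q_2=-1+\frac{M^2}{a^2\kappa^2}\Big(M+\frac\kappa{\tau_f}-\frac1\xi\Big)=-1+\tau_0\Big(\frac{y_0}{\tau_0}-L\Big).$$
These are the remaining formulas in (12). ∎

## Appendix F: Proof of Lemma 7

Let $h$ be the constant in (13), and consider the equation
$$\omega+\frac q\omega-\frac1{\kappa q}=h.\tag{24}$$
It holds along the trajectory with $q=xy$ and $\omega=x\tau$. At $x_*$, the derivative of its left side in $\omega$ is $1-y_*/(x_*\tau_*^2)\ne0$. By the implicit function theorem, (24) has a positive analytic solution $\omega(q)$ near $q_*=x_*y_*$ with
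$$\omega\big(xy(x)\big)=x\tau(x)\quad\text{for $x$ near }x_*.\tag{25}$$
Let $F$ be an antiderivative of $1/\omega$ near $q_*$. For $N=VU$ near $q_*I$, define $\omega(N)$ and $F(N)$ by their power series at $q_*$. Set
$$T=\omega(N)U^{-1},\qquad H=\kappa h\ln\det U-\kappa\operatorname{tr}F(N).$$
Every matrix $(VU)^jU^{-1}$ with $j\ge0$ is symmetric, so $T$ is symmetric. It is close to $\tau_*I$, and hence positive definite. Property (b) follows from (25).

*Proof of (a).* Since $\dot U=uu^\top$ and $\dot V=-vv^\top$, expanding the square gives
$$2\operatorname{tr}(vu^\top)+\|T^{-1/2}(v-Tu)\|^2=\operatorname{tr}(T\dot U)-\operatorname{tr}(T^{-1}\dot V).$$
So we must show that
$$\kappa\operatorname{tr}(T\dot U)-\kappa\operatorname{tr}(T^{-1}\dot V)+\operatorname{tr}\Big(V^{-1}\frac{dU^{-1}}{dt}\Big)=\frac{dH}{dt}.\tag{26}$$
By $U^{-1}=N^{-1}V$ and cyclicity of the trace, the three traces on the left are
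$$\operatorname{tr}\big(\omega(N)N^{-1}V\dot U\big),\qquad\operatorname{tr}\big(\omega(N)^{-1}\dot VU\big),\qquad-\operatorname{tr}\big(N^{-2}V\dot U\big).$$
Multiplying (24) by $\kappa/q$ and substituting $N$ for $q$ gives
$$\kappa\,\omega(N)N^{-1}-N^{-2}=\kappa hN^{-1}-\kappa\,\omega(N)^{-1}.$$
The left side of (26) is therefore
$$\kappa h\operatorname{tr}(U^{-1}\dot U)-\kappa\operatorname{tr}\big(\omega(N)^{-1}(V\dot U+\dot VU)\big).$$
This equals $dH/dt$, since $V\dot U+\dot VU=\dot N$.

*Proof of (c).* At the stated arguments,
$$N=q_*I+\epsilon(y_*-x_*\tau_*^2)W+O(\epsilon^2).$$
The coefficient $y_*-x_*\tau_*^2$ is the derivative of $xy$ at $x_*$. Differentiating (25) therefore gives
$$\omega(N)=x_*\tau_*I+\epsilon(\tau_*+x_*\tau_*')W+O(\epsilon^2).$$
Multiplying by $U^{-1}=x_*^{-1}I-\epsilon x_*^{-2}W+O(\epsilon^2)$ proves (c). ∎

## Appendix G: Proof of Lemma 8

From (16),
$$\dot W=I+\begin{pmatrix}\cos2\pi t&\sin2\pi t\\ \sin2\pi t&-\cos2\pi t\end{pmatrix},\qquad W=tI+\frac1{2\pi}\begin{pmatrix}\sin2\pi t&1-\cos2\pi t\\1-\cos2\pi t&-\sin2\pi t\end{pmatrix}.$$
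In particular $W(1)=I$, so $\int uu^\top=\epsilon I$ on both pieces.

Since $W\dot W+\dot WW$ is the derivative of $W^2$, the symmetric part of $\int_0^1W\dot W$ is $I/2$. Its $(1,2)$ entry is
$$\int_0^1\Big(t\sin2\pi t+\frac{1-\cos2\pi t}{\pi}\Big)dt=\frac1{2\pi}.$$
Hence
$$\int_0^1W\dot W\,dt=\frac12I+\frac1{2\pi}\begin{pmatrix}0&1\\-1&0\end{pmatrix}.\tag{27}$$

Write $\tilde T=\tau_*I+\epsilon\tau_*'W$. Then
$$\Omega:=\int_0^1\tilde T\dot W\tilde T\,dt=(\tau_*^2+\epsilon\tau_*\tau_*')I+O(\epsilon^2),$$
$$\rho:=\frac1\epsilon\int_{x_*}^{x_*+\epsilon}\tau^2dx=\tau_*^2+\epsilon\tau_*\tau_*'+O(\epsilon^2).$$
Choose $R=\rho^{1/2}\Omega^{-1/2}$, so that $R=I+O(\epsilon^2)$. The new piece has $\int vv^\top=\epsilon R\Omega R=\epsilon\rho I$, exactly as the old one does.

On the new piece, uniformly in $t$,
$$U=x_*I+\epsilon W,\qquad V=y_*I-\epsilon\tau_*^2W+O(\epsilon^2).$$
Both pieces therefore stay within $O(\epsilon)$ of $(x_*I,y_*I)$. Lemma 7(c) and the smoothness of $T$ give $T(U,V)=\tilde T+O(\epsilon^2)$. Thus
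$$v-Tu=(R\tilde T-T)u=O(\epsilon^{5/2}).$$
Since $T^{-1/2}$ is bounded, the first estimate in (17) follows.

Finally,
$$\Delta=\epsilon R\int_0^1\tilde T\dot W\,dt-\Big(\int_{x_*}^{x_*+\epsilon}\tau\,dx\Big)I=\epsilon^2\tau_*'\Big(\int_0^1W\dot W\,dt-\frac12I\Big)+O(\epsilon^3).$$
Substituting (27) gives the second estimate in (17). ∎
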